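# The Cost of Near-Optimal Dynamic Pricing for Air Cargo

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the single-leg air cargo pricing model of Du, He and Lin (2024), in which weights and volumes are revealed only at departure. Their weight-volume method has an optimality gap bounded in terms of the *exposure*, the penalty rate times the standard deviation of the accepted load. We ask how much computation and memory are needed to reduce the gap to a fraction $\varepsilon$ of the exposure. For convex Lipschitz penalties, arbitrary finite-variance sizes and any number of booking types, we give a strategy that stores $\tilde O(1/\sqrt\varepsilon)$ bits besides the mean and variance of the load. When sizes and their means lie on a grid, it is computed in time $2^{\tilde O(1/\sqrt\varepsilon)}$ times a polynomial in the input length and the grid size. Under the Exponential Time Hypothesis, the exponent cannot be lowered to $o(1/\sqrt\varepsilon)$, even if all types share the same mean and variance. We also determine, unconditionally and up to logarithmic factors, the worst-case gap of the best strategy with $M$ extra bits. For bounded exposure it decays as $M^{-2}$ under general demand, which includes capacity control. It decays as $M^{-4}$ when revenue has a fixed positive curvature, as with logistic or exponential reservation prices.

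## 1. Introduction

An airline sells cargo space before it knows how much space it has sold. The weight and volume of a shipment are settled on delivery, and cargo that does not fit is unloaded at a penalty. The right price for a new request therefore depends on the probability distribution of the load already booked.

Du, He and Lin (2024) formulate this problem as a Markov decision process (MDP) with one state variable per booking type. To make it tractable, they aggregate the state. Their weight-volume (WV) method keeps only the expected load. For linear penalties and an exact grid, they prove that its gap is at most half the largest exposure. A variant (WVS) inflates each booking by a multiple of its standard deviation and performs better in their experiments.

These methods have no accuracy parameter that drives the gap to zero. This raises two questions. What should the airline record after the mean and the variance? How expensive is each further reduction of the gap? Our contributions are as follows. Throughout, penalties are convex and Lipschitz, and $\tilde O$ hides powers of $\log(1/\varepsilon)$.

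- We develop a distribution-summary (DS) pricing method. Its gap is at most $\varepsilon$ times the expected exposure of an optimal strategy, and it uses $\tilde O(1/\sqrt\varepsilon)$ extra bits. On grid instances it runs in time $2^{\tilde O(1/\sqrt\varepsilon)}$ times a polynomial (Theorem 1). Capacities are not relaxed, and demand may vary arbitrarily over time. Under a markup condition, the guarantee becomes multiplicative (Proposition 2).

- We prove that this running time is optimal on grid instances, up to the logarithms in the exponent, under the Exponential Time Hypothesis (Theorem 3). The hard instances have deterministic reservation prices. Grid instances with deterministic sizes are solvable in polynomial time, so the difficulty comes from size uncertainty.

- We determine the worst-case value of memory up to logarithmic factors. If the exposure is at most $B$, the gap with $M$ extra bits is of order $B/M^2$. If demand has curvature $\kappa$ (Definition 1), it is of order $\min\{B/M^2,\,B^2/(\kappa M^4)\}$ (Theorems 2 and 4).

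Section 2 reviews related work, and Section 3 states the model. Section 4 develops DS pricing, Section 5 gives the lower bounds, and Section 6 concludes. All proofs are in the Appendix.

## 2. Literature Review

Amaruchkul, Cooper and Gupta (2007) formulated single-leg cargo capacity control with sizes revealed at departure, and proposed heuristics and bounds. Huang and Chang (2010), Barz and Gartner (2016), and Eren and Li (2024) developed sampling, network and data-driven methods. Du, He and Lin (2024) introduced the pricing model used here. We know of no approximation scheme for either the capacity control model or the pricing model.

A second line of work fixes the products and scales demand and capacity. For pricing with deterministic consumption, Gallego and van Ryzin (1994), Jasin (2014), and Wang and Wang (2022) obtained square-root, logarithmic and constant losses. Freund and Zhao (2022) obtained bounded loss for capacity control with heterogeneous no-shows, with constants that depend on the types. Our guarantees are nonasymptotic and uniform over the number of types and their distributions.

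The closest algorithmic results concern sums of independent random sizes. Li and Deshpande (2011) used Fourier series, and Li and Yuan (2013) used Poisson approximation, to choose a fixed set among $n$ items with nearly maximum expected utility. Their schemes take time $n^{\mathrm{poly}(1/\varepsilon)}$. De (2018) treated a chance constraint with exact capacity, in time $n^{\tilde O(1/\varepsilon^2)}$ for sizes of bounded kurtosis. The adaptive knapsack schemes of Li and Yuan (2013) and Fu, Li and Xu (2018) observe realized sizes and relax the capacity. Our objective is different, and our seller makes sequential decisions without observing sizes. For this objective, the degree of the polynomial does not depend on $\varepsilon$, and the dependence on $\varepsilon$ is nearly tight.

We use several known ideas. The $1/\sqrt\varepsilon$ rate for approximating a convex curve is classical (Dudley 1974, Rote 1992). Sampling a stream and merging summaries in a binary hierarchy comes from quantile estimation (Munro and Paterson 1980, Manku, Rajagopalan and Lindsay 1999). Those summaries merge by mixture, whereas ours must merge by convolution. Relative entropy appears as a control cost in Todorov (2006). Our lower bounds use the standard encoding of a clique as a vanishing sum (see Abboud, Lewi and Williams 2014) and the entropy argument for random access codes (Nayak 1999).

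## 3. Problem Statement

### 3.1 Preliminaries

A flight has weight capacity $C_w\ge0$ and volume capacity $C_v\ge0$. In each period $t=0,\dots,T-1$, independently, at most one request arrives. It has type $i\in\{1,\dots,m\}$ with probability $m_t^i$. A type $i$ booking has nonnegative weight $W_i$ and volume $V_i$, with means $w_i,v_i$ and finite standard deviations $\sigma_{W_i},\sigma_{V_i}$. Given their types, bookings have independent sizes, which are independent of the sales process and hidden until departure.

A rate per chargeable kilogram matters only through the expected payment, so we quote a price $p\in[0,\infty]$ per booking. Let $\bar F_t^i(p)$ be the probability that the reservation price is at least $p$. Reservation prices have finite means, and $p=\infty$ refuses the request. Deterministic reservation prices give capacity control as a special case.

### 3.2 Model Formulation

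Let $\mathbf x\in\mathbb N^m$ count the accepted bookings. Let $W(\mathbf x)$ and $V(\mathbf x)$ be their total weight and volume, with standard deviations $\sigma_W(\mathbf x)$ and $\sigma_V(\mathbf x)$. The expected penalty is
$$G(\mathbf x)=E\,h_w\big((W(\mathbf x)-C_w)^+\big)+E\,h_v\big((V(\mathbf x)-C_v)^+\big).$$
The functions $h_w,h_v$ are convex and nondecreasing, vanish at zero, and have Lipschitz constants $L_w,L_v$. The value function satisfies $\mathcal V_T=-G$ and
$$\mathcal V_t(\mathbf x)=\mathcal V_{t+1}(\mathbf x)+\sum_i m_t^i\max_p\bar F_t^i(p)\big(p-[\mathcal V_{t+1}(\mathbf x)-\mathcal V_{t+1}(\mathbf x+\mathbf e_i)]\big).\tag{1}$$

Write $J(\pi)$ for the expected revenue of a strategy $\pi$, net of penalties, and $\mathrm{OPT}=\mathcal V_0(\mathbf 0)$. We use $E$ for expectations over sizes and $\mathbb E_\pi$ for expectations over the sales process. Fix an optimal deterministic Markov strategy $\pi^*$. The exposure and its expected terminal value under $\pi^*$ are
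$$B(\mathbf x)=L_w\sigma_W(\mathbf x)+L_v\sigma_V(\mathbf x),\qquad B^*=\mathbb E_{\pi^*}B(\mathbf x_T).$$

Running times refer to *grid instances*. In these, sizes take values in $\{0,\dots,U\}$ and have integer means, penalties are piecewise linear, and all data are rational and listed explicitly. The size $N$ of an instance is $U$ plus its bit length. The WV method takes time $N^{O(1)}$ on grid instances, and it is exact if sizes are deterministic.

Continuous reservation prices are also allowed in our upper bounds on time, if each arithmetic operation and each single-variable maximization in (1) counts as one step. Statements about revenue and memory need no grid.

## 4. Distribution-Summary Approximation Method

We first build a short summary of the distribution of the accepted load. We then add it to the state of the WV method.

### 4.1 Summarizing the Accepted Load

The penalty is separable, so weight and volume can be summarized separately. Their means are tracked exactly. In this subsection, all random variables have mean zero, all sums are of independent variables, and a variable is identified with its law.

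Define the stop-loss distance and an approximate convex order by
$$d(X,Y)=\sup_c\big|E(X-c)^+-E(Y-c)^+\big|,$$
$$X\preceq_\tau Y\iff E(X-c)^+\le E(Y-c)^++\tau\quad\text{for all }c.$$
The relation $\preceq_0$ is the usual convex order, so it also orders variances (Shaked and Shanthikumar 2007). The following facts are standard.

**Lemma 1.**

1. *If $X\preceq_\tau Y$ and $X'\preceq_{\tau'}Y'$, then $X+X'\preceq_{\tau+\tau'}Y+Y'$, and $\lambda X\preceq_\tau\lambda Y$ for $0<\lambda\le1$. Also, $d(X+X',Y+Y')\le d(X,Y)+d(X',Y')$.*
2. *For $0\le\lambda\le1$, we have $\lambda X\preceq_0X$ and $d(\lambda X,X)\le(1-\lambda)\sigma(X)/2$.*
3. *If $\phi(y)=h_w((y-C_w)^+)$, then $|E\phi(w+X)-E\phi(w+Y)|\le L_w\,d(X,Y)$ for every $w$. The same holds for volume.*
4. *With $\varphi$ denoting characteristic functions, $d(X,Y)\le\frac1{2\pi}\int_{\mathbb R}|\varphi_X(\xi)-\varphi_Y(\xi)|\,\xi^{-2}d\xi$.*

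Rounding the distribution after every sale would accumulate error in proportion to the number of sales. We instead place the rounded distribution between the original and a slight contraction of it. By Lemma 1(1), adding two such approximations preserves the contraction factor.

**Lemma 2.** *Let $0<\alpha<1$ and $0<\tau\le K/2$. There is a set $\mathcal N$ of finitely supported laws with $\log|\mathcal N|=O(\alpha^{-1/2}\log^2(K/\tau))$ such that every $X$ with $\sigma(X)\le K$ has a rounding $[X]\in\mathcal N$ satisfying*
$$(1-\alpha)X\preceq_\tau[X]\preceq_0X.$$

Fix an accuracy $0<\eta\le1/2$. Let $\ell$ be the least positive integer with $26\cdot2^{-\ell}\sqrt{\ell+1}\le\eta$, and put
$$\delta=2^{-\ell},\quad H=6\ell+1,\quad\alpha=\delta/H,\quad\tau=\delta2^{-H-1},\quad K=2^{(H+1)/2}.$$
Let $S$ be the centered accepted load and $\sigma^2$ its variance. The summary uses a nondecreasing running estimate $s\in[\sigma^2,4\sigma^2]$, which may be $\sigma^2$ itself. Bookings of zero variance are ignored. Every other accepted booking is processed in three steps.

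1. **Phases.** Update $s$, and let $\hat\sigma$ be the least integer power of two with $\hat\sigma^2\ge s$. The booking belongs to the *phase of scale $\hat\sigma$*. Discard all phases of scale at most $\delta\hat\sigma$, so that at most $\ell$ remain. Within a phase, measure sizes in units of its scale.

2. **Sampling.** If the booking has variance $\nu$, set $n=\min\{T,\lceil\delta^4/\nu\rceil\}$ and toss a fresh coin. With probability $1/n$, create an *item* distributed as the sum of $n$ copies of the centered size. Otherwise stop.

3. **Merging.** Each phase has registers $0,\dots,H-1$, initially empty. Round the item by Lemma 2 and offer it to register $0$. An empty register stores the law it is offered. A register that holds $Y$ and is offered $Y'$ becomes empty and offers $[Y+Y']$ to the next register. If there is no next register, the phase *fails* and contributes zero from then on.

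Let $\hat S$ be the sum of the stored laws of the retained phases that have not failed, each multiplied by its scale. Initially $\hat S=0$ and $\hat\sigma=0$.

**Proposition 1.** *The registers and failure flags occupy $O(\eta^{-1/2}\log^5(1/\eta))$ bits. Under every strategy $\pi$, even one that observes all past coins, at departure*
$$\mathbb E_\pi\,d(S,\hat S)\le\eta\,\mathbb E_\pi\sigma,\qquad\mathbb E_\pi\,d(S,\hat S)^2\le\eta^2\,\mathbb E_\pi\sigma^2.$$

### 4.2 Primal Distribution-Summary Pricing

Let $0<\varepsilon\le1/2$ and $\eta=\varepsilon/5$. The aggregated state $z$ contains the expected weight $w$, the expected volume $v$, the two variance estimates and the two summaries. Define
$$\hat G(z)=E\,h_w\big((w+\hat S_W-C_w)^+\big)+E\,h_v\big((v+\hat S_V-C_v)^+\big),$$
$$\hat B(z)=L_w\hat\sigma_W+L_v\hat\sigma_V.$$
Let $z\oplus i$ be the random state after a type $i$ booking is accepted. *DS pricing* uses the maximizers in
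$$\hat{\mathcal V}_t(z)=\hat{\mathcal V}_{t+1}(z)+\sum_im_t^i\max_p\bar F_t^i(p)\big(p-[\hat{\mathcal V}_{t+1}(z)-\mathbb E\hat{\mathcal V}_{t+1}(z\oplus i)]\big),\tag{2}$$
with boundary condition $\hat{\mathcal V}_T=-\hat G-u$ and surcharge $u=\eta\hat B$. Write $\hat{\mathcal V}_0$ for the value at the initial state.

**Theorem 1.** *DS pricing stores $O(\varepsilon^{-1/2}\log^5(1/\varepsilon))$ bits besides the means and variances of the accepted load, and*
$$\mathrm{OPT}\ \ge\ J(\pi^{DS})\ \ge\ \hat{\mathcal V}_0\ \ge\ \mathrm{OPT}-\varepsilon B^*.$$
*On grid instances, using rounded variance estimates, the strategy and $\hat{\mathcal V}_0$ can be computed deterministically in time $2^{O(\varepsilon^{-1/2}\log^5(1/\varepsilon))}N^{O(1)}$.*

The optimality condition of Du, He and Lin writes each price as an opportunity cost plus the markup $\bar F_t^i(p)/f_t^i(p)$, where $f_t^i$ is the reservation price density. Markups let us compare $B^*$ with revenue.

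**Proposition 2.** *Suppose that every price $p$ quoted by $\pi^*$ is finite, that the corresponding density is positive and continuous near $p$, and that*
$$L_w\sigma_{W_i}+L_v\sigma_{V_i}\le\rho\,\bar F_t^i(p)/f_t^i(p).$$
*Then $B^*\le\rho\,\mathrm{OPT}$, and hence $J(\pi^{DS})\ge(1-\rho\varepsilon)\,\mathrm{OPT}$.*

For exponential reservation prices, the markup equals the mean reservation price. The constant $\rho$ can then be read from the data, and it does not depend on the capacities or the number of bookings.

### 4.3 Distribution-Summary Pricing under Curved Demand

Under capacity control, a small error in an opportunity cost can reverse a decision. When revenue is curved, the same error has only a second-order effect.

**Definition 1.** Demand is *$\kappa$-curved*, for $\kappa>0$, if for every $t$ and $i$ there is a compact interval $I_t^i\subset(0,1)$ with the following properties. Each $q\in I_t^i$ is the acceptance probability of a price $p(q)$. The strategy $\pi^*$ quotes only such prices. Finally, $R(q)=qp(q)$ is twice differentiable, with
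$$-R''(q)\ge\frac{\kappa}{q(1-q)}\quad\text{on }I_t^i.$$

Logistic demand $\bar F(p)=1/(1+e^{(p-a)/\kappa})$ is $\kappa$-curved, since $-R''(q)=\kappa/(q(1-q)^2)$. Exponential reservation prices with means at least $\mu$ are $(1-1/e)\mu$-curved, since $-R''(q)\ge\mu/q$ and optimal acceptance probabilities are at most $1/e$.

For curved demand, restrict (2) to the prices in Definition 1 and use the surcharge $u=\eta^2\hat B^2/\kappa$. Call the resulting strategy $\pi^{DS}_\kappa$. It uses the same memory as $\pi^{DS}$.

**Theorem 2.** *If demand is $\kappa$-curved, then*
$$\mathrm{OPT}-J(\pi_\kappa^{DS})\le\frac{\varepsilon^2}{\kappa}\,\mathbb E_{\pi^*}B(\mathbf x_T)^2.$$

## 5. Limits of Approximation Methods

### 5.1 Running Time

We use the following consequence of the Exponential Time Hypothesis (ETH), due to Impagliazzo, Paturi and Zane (2001). For some $c>0$, 3-colorability of $n$-vertex graphs cannot be decided in time $O(2^{cn})$. Randomized ETH gives the same statement for bounded-error algorithms.

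**Theorem 3.** *Under ETH, no algorithm estimates $\mathrm{OPT}$ within $\varepsilon\,\mathrm{OPT}$ on grid instances in time $2^{o(1/\sqrt\varepsilon)}N^{O(1)}$. Under randomized ETH, no algorithm computes and runs a strategy with gap at most $\varepsilon\,\mathrm{OPT}$ in that time. Both statements hold even for instances with*

- *$B^*\le\mathrm{OPT}$;*
- *no volume and a linear weight penalty;*
- *deterministic arrivals and reservation prices;*
- *the same mean and variance of weight for all types.*

Since $B^*\le\mathrm{OPT}$ on these instances, the theorem also holds with tolerance $\varepsilon B^*$. The exponent in Theorem 1 is therefore optimal up to logarithmic factors.

**Remark.** In these instances, the mean and variance of the load reveal only the number of accepted bookings. The difficulty lies in the finer shape of the weight distributions. It does not arise for normal sizes, whose sums are determined by two moments.

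### 5.2 Memory

A strategy *with $M$ extra bits* knows the period and the requested type. It also knows the number of accepted bookings and the means and variances of their total weight and volume. Its only other record of the past is an $M$-bit memory. Prices are arbitrary randomized functions of this information. After each period, the memory is updated by an arbitrary randomized rule that also sees the price and the outcome. Computation is unrestricted.

Let $\mathcal C(B,\kappa)$ be the class of instances with $\kappa$-curved demand and $B(\mathbf x)\le B$ at every reachable state. For $\kappa=0$, demand is unrestricted. Define
$$\mathrm{Gap}(M,B,\kappa)=\sup_{\mathcal C(B,\kappa)}\ \inf_{\pi\text{ with }M\text{ extra bits}}\big(\mathrm{OPT}-J(\pi)\big).$$
Put $\Gamma_\kappa(y)=\min\{y,y^2/\kappa\}$ and $\Gamma_0(y)=y$.

**Theorem 4.** *There are absolute constants $c,C,M_0>0$ such that, for all $B>0$, $\kappa\ge0$ and $M\ge M_0$,*
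$$c\,\Gamma_\kappa\!\left(\frac B{M^2}\right)\le\mathrm{Gap}(M,B,\kappa)\le\Gamma_\kappa\!\left(\frac{CB\log^{10}M}{M^2}\right).$$
*The lower bound uses $O(M)$ types and periods. Its reservation prices are deterministic if $\kappa=0$ and logistic if $\kappa>0$.*

Fix $B$ and $\kappa>0$, and ignore logarithms. In the worst case, a small target gap $g$ takes order $g^{-1/2}$ bits under capacity control and order $g^{-1/4}$ bits under pricing with curved demand.

## 6. Conclusions

Size uncertainty makes air cargo pricing hard, and the cost of accuracy can be identified closely. On grid instances with Lipschitz penalties, reducing the gap to a fraction $\varepsilon$ of the exposure takes time exponential in $1/\sqrt\varepsilon$, up to logarithms and assuming ETH. A summary of the load in convex order attains this rate. It also uses nearly the least possible memory in the worst case, with or without curved demand.

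The method is a complexity result, and its constants are too large for direct use. Two questions remain open. The first is whether the logarithmic factors can be removed. The second is the optimal running time when $B/\kappa$ is bounded. Theorem 4 settles the memory requirement in that case up to logarithms, but Theorem 3 does not apply to it.

## Appendix A. Proofs

### A.1 Proof of Lemma 1

(1) Replace one summand at a time, conditioning on the other. For scaling, use $E(\lambda X-c)^+=\lambda E(X-c/\lambda)^+$.

(2) The function $\lambda\mapsto E(\lambda X-c)^+$ is convex and, by Jensen's inequality, minimal at zero. It is therefore nondecreasing on $[0,1]$. Moreover, $(X-c)^+-(\lambda X-c)^+\le(1-\lambda)X^+$ and $EX^+=E|X|/2\le\sigma(X)/2$.

(3) We can write $\phi(y)=\int(y-c)^+\mu(dc)$, where $\mu=\phi''$ is a nonnegative measure of mass at most $L_w$.

(4) Combine $E(X-c)^+=(E|X-c|-c)/2$ with $|y|=\frac1\pi\int_{\mathbb R}(1-\cos\xi y)\,\xi^{-2}d\xi$. ∎

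### A.2 Proof of Lemma 2

Let $\Lambda_X(u)=\int_{1-u}^1F_X^{-1}(y)\,dy$. This function is concave on $[0,1]$, vanishes at both ends, and satisfies
$$E(X-c)^+=\max_{0\le u\le1}\big(\Lambda_X(u)-cu\big).\tag{3}$$
By Cauchy–Schwarz, $|\Lambda_X(u)-\Lambda_X(u')|\le K\sqrt{|u-u'|}$. Conversely, every concave piecewise linear function vanishing at both ends equals $\Lambda_Y$ for a centered $Y$. Its slopes are the values of $Y$, and the lengths of its pieces are their probabilities.

Choose a power of two $D\in[4K^2/\tau^2,8K^2/\tau^2)$. Let $\Lambda_1$ interpolate $\Lambda_X$ linearly at the multiples of $1/D$. Then $\Lambda_X-\tau/2\le\Lambda_1\le\Lambda_X$. Let $n$ be the least power of two with $n^2\ge1/\alpha$.

Consider an interval $[a,2a]$, where $a\in[1/D,1/4]$ is a power of two, and put $y=\Lambda_1(a)$. By concavity and the boundary values, $\Lambda_1$ lies in $[y/2,2y]$ on this interval. Its slopes there are at most $y/a$ and at least $-4y\ge-y/a$.

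Cut the interval into $n$ equal parts, or into grid cells if there are fewer of them. Divide $[-y/a,y/a]$ into $n$ equal bands, and cut again wherever the slope changes band. This gives at most $2n$ pieces, all with endpoints on the grid.

On each piece, either $\Lambda_1$ is linear, or the length is at most $a/n$ and the slopes differ by at most $2y/(an)$. A concave function exceeds its chord by at most one quarter of the length times the range of slopes. The chord error is thus at most $y/(2n^2)\le\alpha\Lambda_1$.

Treat the right half of $[0,1]$ symmetrically. On the two end cells, $\Lambda_1$ is already linear. We obtain $O(n\log D)$ cut points whose interpolant lies between $(1-\alpha)\Lambda_1$ and $\Lambda_1$.

Round the values at these points down to multiples of $\tau/2$, and let $\Lambda_{[X]}$ be the least concave majorant of the rounded points. Since $\Lambda_1$ is a concave majorant of them,
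$$(1-\alpha)\Lambda_X-\tau\le\Lambda_{[X]}\le\Lambda_X.$$
Equation (3) gives the two order relations. Each rounded point takes $O(\log(K/\tau))$ bits, which bounds $|\mathcal N|$. ∎

### A.3 Proof of Proposition 1

We first analyze one phase. Condition on the history up to its first acceptance, before that booking's coin is tossed. Normalize its scale to one.

Index the bookings of the phase by $j$. Let $\nu_j$ be their variances, $n_j$ their multiplicities and $I_j$ their sampling indicators. By construction,
$$\sum_j\nu_j\le1,\qquad(n_j-1)\nu_j\le\delta^4,\qquad\frac1{n_j}\le\frac1T+\frac{\nu_j}{\delta^4}.\tag{4}$$
Let $X$ be the centered load of the phase, $\tilde X$ the sum of its items, and $\hat X$ its contribution to the summary. For the analysis, sampling continues after a failure. These laws depend on the sales process, and $\|\cdot\|_2$ denotes the conditional $L^2$ norm over that process.

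*Sampling error.* Fix $|\xi|\le1/\delta$. Bookings with $n_j=1$ contribute a common factor of modulus at most one to $\varphi_X$ and $\varphi_{\tilde X}$. If $n_j\ge2$, then $\nu_j\le\delta^4$, so $|\varphi_j(\xi)-1|\le\nu_j\xi^2/2\le1/2$. The principal logarithm $\psi_j$ of $\varphi_j(\xi)$ then satisfies $|\psi_j|\le\nu_j\xi^2$ and $\operatorname{Re}\psi_j\le0$. The exponential is 1-Lipschitz on the left half-plane, so
$$|\varphi_X(\xi)-\varphi_{\tilde X}(\xi)|\le\Big|\sum_{j:n_j\ge2}(n_jI_j-1)\psi_j\Big|.$$

Each coin is tossed after its booking is accepted. Hence the sum is a martingale under every strategy. By (4), its second moment is
$$\mathbb E\sum_{j:n_j\ge2}(n_j-1)|\psi_j|^2\le\delta^4\xi^4.$$
For $|\xi|>1/\delta$, bound the difference of characteristic functions by $2$. Lemma 1(4) and Minkowski's inequality give
$$\|d(X,\tilde X)\|_2\le\frac{2\delta+4\delta}{2\pi}\le\delta.\tag{5}$$

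*Merging error.* Every item has variance at most $2$. Rounding does not increase variance, and a merge involves at most $2^H$ items. Hence Lemma 2 applies to every rounding.

Suppose that register $k$ holds $Y$, and let $Z$ be the sum of the $2^k$ items merged into it. We claim that
$$(1-\alpha)^{k+1}Z\preceq_{(2^{k+1}-1)\tau}Y\preceq_0Z.$$
For $k=0$, this is Lemma 2. Adding two such relations preserves the contraction factor and doubles the additive error. Rounding then multiplies the factor by $1-\alpha$ and adds $\tau$. This proves the claim by induction.

Suppose that the phase does not fail. Since $(1-\alpha)^H\ge1-\delta$ and $2^{H+1}\tau=\delta$, summing over registers gives $(1-\delta)\tilde X\preceq_\delta\hat X\preceq_0\tilde X$. Lemma 1(2) then yields
$$d(\tilde X,\hat X)\le\delta+\delta\,\sigma(\tilde X)/2.\tag{6}$$
Since $\mathbb E\sigma(\tilde X)^2=\mathbb E\sum_jn_jI_j\nu_j=\mathbb E\sum_j\nu_j\le1$, the right side of (6) has norm at most $3\delta/2$.

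*Failure.* By (4), the expected number of items is at most $1+\delta^{-4}\le2\delta^{-4}$. Failure requires $2^H=2\delta^{-6}$ items, so it has probability at most $\delta^2$. On failure, $d(X,\hat X)=d(X,0)\le1/2$. Together with (5) and (6), this gives $\|d(X,\hat X)\|_2\le3\delta$.

*Combining phases.* Return to the original units. Let $d_a$ be the error of the phase of scale $a$, with $d_a=0$ if that phase never opens. We have shown that
$$\mathbb E\,d_a^k\le(3\delta a)^k\,\mathbb P(\text{phase }a\text{ opens}),\qquad k=1,2.$$
The discarded bookings have total variance at most $(\delta\hat\sigma)^2$. Lemma 1 therefore gives
$$d(S,\hat S)\le\delta\hat\sigma/2+\sum_{a\text{ retained}}d_a.$$

The scales of the opened phases satisfy $\sum a\le2\hat\sigma$ and $\sum a^2\le4\hat\sigma^2/3$. Also, $\sigma\le\hat\sigma\le4\sigma$. Taking expectations gives $\mathbb E\,d(S,\hat S)\le26\delta\,\mathbb E\sigma$. Cauchy–Schwarz, applied to the at most $\ell+1$ terms, gives
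$$\mathbb E\,d(S,\hat S)^2\le(\ell+1)\big(\tfrac14+12\big)\delta^2\,\mathbb E\hat\sigma^2\le196(\ell+1)\delta^2\,\mathbb E\sigma^2.$$
The choice of $\ell$ yields both error bounds.

Finally, there are at most $\ell H$ registers, each with $O(\sqrt{H/\delta}\,\ell^2)$ bits. Since $1/\delta=O(\sqrt\ell/\eta)$ and $\ell=O(\log(1/\eta))$, the memory bound follows. ∎

### A.4 Proof of Theorem 1

Run the summaries alongside an arbitrary strategy $\pi$. At departure, put $e=G-\hat G$. By Lemma 1(3) and Proposition 1,
$$\mathbb E_\pi|e|\le\eta\,\mathbb E_\pi B,\qquad\mathbb E_\pi e^2\le2\eta^2\,\mathbb E_\pi B^2,\qquad B\le\hat B\le4B.\tag{7}$$
Let $\hat J(\pi)$ be the expected revenue with terminal cost $\hat G+u$. Then
$$J(\pi)-\hat J(\pi)=\mathbb E_\pi(u-e)\in[0,\,5\eta\,\mathbb E_\pi B].$$
The state $z$ is a controlled Markov chain, so $\pi^{DS}$ maximizes $\hat J$ over all history-dependent strategies. Thus
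$$J(\pi^{DS})\ge\hat J(\pi^{DS})=\hat{\mathcal V}_0\ge\hat J(\pi^*)\ge\mathrm{OPT}-\varepsilon B^*.$$
With $s=\sigma^2$, the memory claim follows from Proposition 1.

For the running time, update $s$ by adding the new variance and rounding up to a number $k2^j$, with integers $T\le k<2T$ and $j$. Each rounding increases $s$ by a factor of at most $1+1/T$, so $\sigma^2\le s\le4\sigma^2$. Only $N^{O(1)}$ values of $s$ occur. The expected weight and volume take at most $(TU+1)^2$ values. Hence (2) has $2^{O(\varepsilon^{-1/2}\log^5(1/\varepsilon))}N^{O(1)}$ states.

An item is a convolution of at most $T$ grid distributions, and the rounding in Lemma 2 is explicit. Each transition is therefore computable in time polynomial in $N$ and $1/\varepsilon$. A summary has $O(\ell^2)$ registers, each with $\varepsilon^{-O(1)}$ atoms. Enumerating their joint outcomes evaluates $\hat G$ in time $2^{O(\ell^3)}N^{O(1)}$.

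For rational data, all values in (2) have a common denominator whose bit length is polynomial in $N$ and $1/\varepsilon$. Backward induction gives the stated time. ∎

### A.5 Proof of Proposition 2

Fix a small $\gamma>0$, and simulate $\pi^*$ on a record of sales. When $\pi^*$ would sell with probability $q$, quote the price $p((1-\gamma)q)$. Record every real sale. After a refusal, record a fictitious sale with probability $\gamma q/(1-(1-\gamma)q)$. The record has the same law as the sales of $\pi^*$. Given the record, each sale is real with probability $1-\gamma$.

For convex $\phi$ with $\phi(0)=0$, numbers $y_j\ge0$ and indicators $I_j$, monotonicity of increments gives
$$\phi\Big(\sum_jI_jy_j\Big)\le\sum_jI_j\big[\phi(y_1+\dots+y_j)-\phi(y_1+\dots+y_{j-1})\big].$$
The expected penalty of the new strategy is therefore at most $(1-\gamma)\mathbb E_{\pi^*}G$. It follows that
$$\mathrm{OPT}\ge(1-\gamma)\mathrm{OPT}+(1-\gamma)\,\mathbb E_{\pi^*}\sum_{\text{sales}}\big[p((1-\gamma)q)-p(q)\big].$$

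Rearrange, divide by $\gamma$ and let $\gamma\to0$. Since $-qp'(q)=\bar F(p)/f(p)$, we find that $\mathrm{OPT}$ is at least the expected sum of the markups on the sales of $\pi^*$. Finally, $B(\mathbf x)\le\sum_ix_i(L_w\sigma_{W_i}+L_v\sigma_{V_i})$, which gives $B^*\le\rho\,\mathrm{OPT}$. ∎

### A.6 Proof of Theorem 2

Write $\hat\pi=\pi_\kappa^{DS}$. At a given state and request, let $\hat c$ be the opportunity cost in (2). Let $\hat q$ maximize $r(q)=R(q)-\hat cq$ on $I_t^i$.

The Bernoulli relative entropy $\mathrm{kl}(q\|\hat q)$ has second derivative $1/(q(1-q))$ in $q$. Its value and first derivative vanish at $\hat q$. Thus $r(q)+\kappa\,\mathrm{kl}(q\|\hat q)$ is concave on $I_t^i$ and satisfies the first-order optimality condition at $\hat q$. Hence
$$r(\hat q)-r(q)\ge\kappa\,\mathrm{kl}(q\|\hat q),\qquad q\in I_t^i.$$

Let $P^*$ and $\hat P$ be the laws of the sequence of arrivals, sales and coins under $\pi^*$ and $\hat\pi$. Telescoping (2) along $\pi^*$ and applying the chain rule for relative entropy gives
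$$\hat J(\hat\pi)-\hat J(\pi^*)\ge\kappa\,\mathrm{KL}(P^*\|\hat P)\ge\kappa D^2,\qquad D^2=\sum\big(\sqrt{P^*}-\sqrt{\hat P}\big)^2.$$
By Cauchy–Schwarz and (7),
$$\mathbb E_{\hat\pi}e-\mathbb E_{\pi^*}e\le D\sqrt{2\mathbb E_{\hat\pi}e^2+2\mathbb E_{\pi^*}e^2}\le\kappa D^2+\frac{\eta^2}\kappa\big(\mathbb E_{\hat\pi}B^2+\mathbb E_{\pi^*}B^2\big).$$

Now use $J=\hat J+\mathbb E(u-e)$ and $\eta^2B^2/\kappa\le u\le16\eta^2B^2/\kappa$. The terms in $D^2$ cancel, and the surcharge under $\hat\pi$ absorbs the term in $\mathbb E_{\hat\pi}B^2$. We obtain
$$J(\pi^*)-J(\hat\pi)\le\frac{17\eta^2}\kappa\,\mathbb E_{\pi^*}B^2\le\frac{\varepsilon^2}\kappa\,\mathbb E_{\pi^*}B^2.\qquad∎$$

### A.7 Proof of Theorem 3

Fix $k\ge3$, and consider a $k$-partite graph on $n$ vertices. We encode the existence of a $k$-clique. Put $K=k+\binom k2$. We may assume that the graph has at least $K$ vertices and edges in total.

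*Step 1: vectors.* Let $\ell=\lceil8\ln n\rceil$. By Hoeffding's inequality, a Hamming ball of radius $\ell/4$ contains at most a fraction $e^{-\ell/8}\le1/n$ of $\{0,1\}^\ell$. Greedy selection therefore finds $n$ words at pairwise distance at least $\ell/4$, in polynomial time. Append to each word its complement. Every vertex $v$ now has a word $\chi(v)\in\{0,1\}^{2\ell}$ with exactly $\ell$ ones, and distinct words differ in at least $\ell/2$ places.

Create one booking type for each vertex and each edge. Give each type a vector $z\in\{-1,0,1\}^P$, where $P=2\ell k(k-1)$. The vector has one block of length $2\ell$ for each ordered pair $(a,b)$ of distinct parts.

- A vertex $v$ in part $a$ has $\chi(v)$ in every block $(a,b)$.
- An edge joining $v$ in part $a$ to $v'$ in part $b$ has $-\chi(v)$ in block $(a,b)$ and $-\chi(v')$ in block $(b,a)$.

All other entries are zero.

Take any $K$ distinct types. If they are the vertices and edges of a $k$-clique, their vectors sum to zero. We claim that otherwise
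$$\Big\|\sum z\Big\|^2\ge\ell/2.\tag{8}$$
Suppose that the set has $n_a$ vertices in part $a$ and $n_{ab}$ edges between parts $a$ and $b$. The entries of block $(a,b)$ of the sum are integers adding up to $(n_a-n_{ab})\ell$. So (8) holds unless all these counts are equal. In that case they all equal one, and some block is the difference of two distinct words. This proves (8).

*Step 2: distributions.* Index each vector by $0,\dots,P-1$, and extend it by $z_{2P-1-s}=z_s$. Put $A=8P-1$ and $(g_0,g_1,g_2,g_3)=(1,-3,3,-1)/3$. Define $Y_z$ on $\{0,\dots,A\}$ by
$$\Pr(Y_z=4s+y)=\frac{1+z_sg_y}{8P},\qquad0\le s<2P,\quad0\le y\le3.$$
The pattern $g$ annihilates polynomials of degree at most two. Hence this is a probability distribution whose mean and variance do not depend on $z$.

For independent $Y_z$ and $Y_{z'}$, we claim that
$$E(Y_z+Y_{z'}-A)^+=c_0+\frac{\langle z,z'\rangle}{48P^2},\tag{9}$$
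where $c_0$ does not depend on $z,z'$, and the inner product uses the original $P$ coordinates.

Expand the product of the two probability functions. The terms linear in $z$ or $z'$ vanish, because $\sum_{x'=0}^A(x+x'-A)^+=x(x+1)/2$ is quadratic in $x\in\{0,\dots,A\}$. The coefficient of $z_sz'_{s'}/(64P^2)$ is
$$\sum_{y,y'}g_yg_{y'}\big(4(s+s')+y+y'-A\big)^+.$$
If $s+s'\ne2P-1$, the argument has constant sign and the sum vanishes. If $s+s'=2P-1$, the argument is $y+y'-3$, and the sum is $(15-12+3)/9=2/3$. Since $\sum_sz_sz'_{2P-1-s}=2\langle z,z'\rangle$, equation (9) follows.

*Step 3: the flight.* Put $w_0=4KA$, $C_w=Kw_0+3A$ and $h_w(y)=y$. The type with vector $z$ has weight
$$w_0+I(A+Y_z),$$
where $I$ is an independent Bernoulli variable with mean $1/K$. All types have the same mean and the same variance, which is at most $4A^2/K$. Each type arrives with certainty in a period of its own.

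Suppose that $K$ bookings are accepted. If at most one indicator equals one, there is no overflow. If exactly two do, the overflow is $(Y_z+Y_{z'}-A)^+$. If at least three do, the overflow is linear in the $Y$'s, so its mean does not depend on the types. By (9), the expected penalty is
$$G_0+\beta\Big(\Big\|\sum z\Big\|^2-\sum\|z\|^2\Big),\qquad\beta=\frac{(1-1/K)^{K-2}}{96K^2P^2}.$$
Here $G_0\ge0$ is the explicitly computable penalty for $K$ bookings with zero vectors.

Give the type with vector $z$ the reservation price $w_0/2-\beta\|z\|^2$, which is at least $w_0/2-1$. At these prices, a set of $K$ bookings earns
$$V^\circ-\beta\Big\|\sum z\Big\|^2,\qquad V^\circ=Kw_0/2-G_0.$$

Sets of other sizes earn at most $V^\circ-1$. Indeed, the expected penalty for $K$ bookings is at most $2A$. Completing a smaller set to size $K$ therefore gains at least $w_0/2-1-2A\ge1$. A set of size $K+j$, with $j\ge1$, overflows by at least $jw_0-3A$. Removing $j$ bookings gains at least $jw_0/2-5A\ge1$.

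Put $\Delta=\beta\ell/2\le1$. We have shown that a clique earns $V^\circ$ and every other set earns at most $V^\circ-\Delta$. An optimal strategy accepts exactly $K$ bookings, so
$$B^*\le2A\le\mathrm{OPT}\le2K^2A.$$

*Step 4: the contradiction.* Set $\varepsilon=\Delta/(6K^2A)$, so that $\varepsilon\,\mathrm{OPT}\le\Delta/3$. An estimate within this tolerance decides whether a clique exists. If one exists, a strategy within this tolerance selects a clique with probability at least $2/3$, and its selection can be checked.

Multiplying weights, capacity and prices by $2K$ makes the mean an integer and preserves these conclusions. The result is a grid instance. Its size and construction time are polynomial in $n$, with a degree independent of $k$.

For fixed $k$, we have $\varepsilon=\Theta(1/\log^2n)$, so $2^{o(1/\sqrt\varepsilon)}=n^{o(1)}$. Either supposed algorithm would thus solve $k$-partite clique in time $O_k(n^c)$, with $c$ independent of $k$.

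Now take a 3-coloring instance on $r$ vertices, and divide the vertices into $k$ nearly equal groups. Let part $a$ consist of the proper colorings of group $a$, and join compatible colorings from different parts. The new graph has at most $k3^{\lceil r/k\rceil}$ vertices. It has a $k$-clique exactly when the original graph is 3-colorable. We would obtain time $O_k(3^{c'r/k})$ for every $k$, with $c'$ independent of $k$. This contradicts ETH in the first case and randomized ETH in the second. ∎

### A.8 Proof of Theorem 4

For the upper bound, take $\varepsilon=C\log^{10}M/M^2$, with $C$ and then $M_0$ sufficiently large. With exact variances, DS pricing uses at most $M$ extra bits. Apply the better of Theorems 1 and 2, or Theorem 1 if $\kappa=0$. We now prove the lower bound.

*The instance.* Put $n=6(M+1)$. Let $Y_0$ equal $0$ or $2$ with probabilities $1/4$ and $3/4$. Let $Y_1$ equal $1$ or $3$ with probabilities $3/4$ and $1/4$. These variables have the same mean and variance, and
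$$E(Y_0-1)^+-E(Y_1-1)^+=1/4.$$

There are $n+1$ periods and no volume. Let $\omega_1,\dots,\omega_n$ be independent fair bits. For $j\le n$, the $j$th request has type $(j,\omega_j)$ and weight $I_j(3n+3j+Y_{\omega_j})$. Here $I_j$ is an independent Bernoulli variable with mean $1/n$.

Set $C_w=7n^2$ and $h_w(y)=Ly$, with $L=B/(7n)$. The last request is a *probe*. Its index $j$ is uniform on $\{1,\dots,n\}$, and its weight is the constant $C_w-(3n+3j+1)$. Each of the first $n$ weights is at most $7n$ and has variance at most $49n$. Thus the exposure is at most $B$, and there is no overflow without the probe.

Suppose that the first $n$ requests are all accepted, with total weight $W$. The opportunity cost of probe $j$ is $L\,E(W-3n-3j-1)^+$. Condition on the indicators. Unless $I_j$ is the only nonzero indicator, the argument of the positive part has constant sign. In those cases, the conditional expectation does not depend on $\omega$.

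The opportunity cost is therefore $c_j+\Delta/2$ if $\omega_j=0$ and $c_j-\Delta/2$ if $\omega_j=1$. Here $c_j$ does not depend on $\omega$, and
$$\Delta=\frac L{4n}\Big(1-\frac1n\Big)^{n-1}\ge\frac B{77n^2}.$$

Give probe $j$ a logistic reservation price with location $c_j$ and scale $\kappa$. Give all earlier requests scale $\kappa$ and a large location $a$, chosen below. Scale zero means a deterministic reservation price. The instance belongs to $\mathcal C(B,\kappa)$.

*Early requests must be accepted.* Fix a strategy with $M$ extra bits. We may assume that its gap is at most $\Delta$, since otherwise the bound holds. Telescoping (1) writes the gap as the expected sum of the nonnegative regrets
$$\Phi(c)-\bar F(p)(p-c),\qquad\Phi(c)=\max_{p'}\bar F(p')(p'-c),$$
where $p$ is the quoted price and $c$ is the true opportunity cost.

For an early request, $0\le c\le Lw_i$, because the same bounds hold for $G(\mathbf x+\mathbf e_i)-G(\mathbf x)$. The price $a-\sqrt a$ shows that $\Phi(c)\ge a-2\sqrt a$ for large $a$. An acceptance probability $q\in(0,1)$ yields revenue $aq+\kappa q\ln((1-q)/q)\le aq+\kappa$. The bound $aq+\kappa$ also holds when $q\in\{0,1\}$.

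For large $a$, the regret is therefore at least $a(1-q)-3\sqrt a$. The expected number of lost early requests is at most $(\Delta+3n\sqrt a)/a$. Choose $a$, independently of the strategy, so that this is at most $1/8$.

*The probe tests one bit.* Let $Z$ be the memory before the probe if all early requests were accepted, and a special symbol otherwise. In the first case, the count, means and variances are constants. The probe price then depends only on $Z$, the index $j$ and fresh randomness.

From that price, guess the value of $\omega_j$ under which it has the smaller regret. Guess arbitrarily if $Z$ is the special symbol. For any price, the regrets under the two values of $\omega_j$ add up to at least
$$2g:=\Phi(c_j+\Delta/2)+\Phi(c_j-\Delta/2)-2\Phi(c_j).$$
When all early requests were accepted, a wrong guess thus means a regret of at least $g$.

If $\kappa=0$, then $g=\Delta/4$. If $\kappa>0$, then for $c\ge0$,
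$$\Phi(c)=\kappa\Psi\big((c-c_j)/\kappa\big),\qquad\Psi(y)=\max_{x\in\mathbb R}\frac{x-y}{1+e^x}.$$
Here $\Psi''=q(1-q)^2>0$, where $q$ is the maximizing acceptance probability. Since $\Psi''$ is bounded away from zero on $[-1,1]$, we have $\Psi(y)+\Psi(-y)-2\Psi(0)\ge c'\min\{y,y^2\}$ for $y\ge0$. In both cases, $g$ does not depend on $j$, and $g\ge c''\Gamma_\kappa(\Delta)$ for an absolute constant $c''>0$.

Let $\theta$ be the error probability of the guess, averaged over $j$, and let $H_2$ be the binary entropy. The variable $Z$ takes at most $2^M+1$ values. Independence of the bits, Fano's inequality and concavity of $H_2$ give
$$\frac n6=M+1\ge\mathrm I(Z;\omega)\ge\sum_j\mathrm I(Z;\omega_j)\ge n\big(1-H_2(\theta)\big).$$
Since $1-H_2(1/4)>1/6$, it follows that $\theta\ge1/4$.

With probability at least $1/8$, therefore, all early requests are accepted and the guess is wrong. The gap is at least $g/8$, which is at least an absolute constant times $\Gamma_\kappa(B/M^2)$. ∎
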